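\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\RRR{\mathbb R}
\def\FFF{\mathbb F}
\def\E{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\Ent{{\mathbf H}}
\def\Inf{{\mathbf I}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\obl{^{\mathrm{obl}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newenvironment{Proof}[1][.]{\medskip\noindent\textbf{Proof}#1 }{\hspace*{0mm}\hfill$\Box$\medskip}

\begin{document}

\title{Minimax Regret for Geometric Bandits\\ Is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For online linear optimization with bandit feedback, the optimal regret is essentially known for the worst action set in each dimension. Much less is known about the optimal regret for a \emph{given} action set. We show that this quantity is intractable, even if the offline problem is easy. It is PSPACE-hard to tell whether the minimax regret on a set in $\RRR^d$ is at most $d^{\frac12+\eps}\sqrt T$, which is nearly the least possible, or at least $d^{\frac34-\eps}\sqrt T$. The first bound holds against adaptive adversaries and the second against oblivious ones. Hence, unless the polynomial hierarchy equals PSPACE, no complexity measure computable in that hierarchy determines the regret within a factor $d^{\frac14-\eps}$, and no efficient algorithm comes within this factor of the optimum on every set. We match the exponent by an explicit design quantity which, up to logarithms and after polynomially many steps, determines the regret against adaptive adversaries within $d^{\frac14}$ on every set.
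\end{abstract}

\section{Introduction}\label{secIntro}

In \emph{geometric online optimization}, a master algorithm repeatedly selects an action from a set $A\subset\RRR^d$, for instance a path in a graph, and an adversary selects a linear reward. The master wants to keep its \emph{regret} with respect to every fixed action small. Kalai and Vempala \cite{KV} showed that Follow the Perturbed Leader (FPL) does this efficiently whenever the offline problem, linear optimization over $A$, is easy. In the \emph{bandit} version the master observes only its own reward. The first algorithms for it \cite{AK,MB} learned from separate exploration steps. Poland \cite{Poland} showed that for the multi-armed bandit, FPL needs no such steps: its own randomization explores enough, also against an \emph{adaptive} adversary. He asked under which conditions, and how, all observations can be used in the geometric problem.

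As far as the horizon $T$ is concerned, this has been answered. Regret of order $\sqrt T$ is always possible \cite{DHK,AHR}, and it can be obtained from an offline optimizer \cite{Ito}, even by FPL \cite{Wei}. Up to logarithms, the optimal regret for the worst set in $\RRR^d$ is $d\sqrt T$ \cite{DHK,BCK}. But for the simplex it is only $\sqrt{dT}$. So the geometry decides how much the observations are worth, and one would like to know how.

This question has mostly been treated one set at a time: for balls and cubes \cite{BCK,OShamir,BCL}, and recently for $m$-sets \cite{BCC} and rank-one matrices \cite{BOS}. General bounds have been given in terms of Gaussian widths and optimal designs in the stochastic setting \cite{WKJ,MXJ}, and in terms of information ratios and decision-estimation coefficients \cite{RV,LG,FRSS}. The latter leave a gap of about $\sqrt{\log|A|}$, which can be as large as the whole range from $\sqrt d$ to $d$. It is natural to hope for a quantity of this kind that closes the gap, and for one efficient master that is nearly optimal on each set.

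In this work we show that both hopes fail, unless the polynomial hierarchy PH equals PSPACE. Approximating the minimax regret within $d^{\frac14-\eps}$ is PSPACE-hard, even for sets with an easy offline problem (Section \ref{secGame}). The class matters here. NP-hardness would be compatible with a simple formula involving a supremum that is hard to evaluate. PSPACE-hardness also excludes any fixed number of nested suprema, infima and averages over objects of polynomial size. The familiar dimensions of learning theory behave differently. The VC dimension of a succinctly given class is computable in PH \cite{Schaefer,MU}, and on a domain of $d$ points it determines the Littlestone dimension within $O(\log d)$. Hazan and Koren \cite{HK} proved limits on the power of offline optimization for unstructured expert classes. We know of no earlier result like ours for linear bandits.

The proof encodes an interactive proof in an action set (Section \ref{secSets}). If the statement is true, an oblivious adversary forces large regret by acting as the prover (Section \ref{secTrue}). If it is false, the master can explore for free, in the spirit of Poland's observation (Section \ref{secFalse}). Interactive proofs were used for PSPACE-hardness of approximation in \cite{CFLS}. We need an unusually strong form of soundness, since our prover also controls the verifier's coins. Section \ref{secAll} shows that the exponent $\frac14$ is the right one.

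\section{The regret of a given action set}\label{secGame}

Let $A\subset\RRR^d$ be compact, with a convex hull $K$ of full dimension. A \emph{reward function} is an affine function $g$ with $|g|\le1$ on $A$. At time $t=1,\ldots,T$, the adversary selects $g_t$, while the master selects $a_t\in A$ and then observes $g_t(a_t)$. An adaptive adversary may use $a_1,\ldots,a_{t-1}$, an oblivious one may not. Both may randomize. As in \cite{Poland}, we compare with each fixed action in expectation. The minimax regret is
\[
R_T(A)=\inf_{\text{master}}\ \sup_{\text{adaptive adversary}}\ \sup_{u\in A}\
\E\sum_{t=1}^T\big(g_t(u)-g_t(a_t)\big),
\]
and $R_T\obl(A)\le R_T(A)$ is the same for oblivious adversaries. Affine rewards on $A$ are linear rewards on $\{1\}\times A$, so our hardness results also cover the purely linear model. The master can \emph{play} any $z\in K$ by drawing an action with mean $z$. Norms without subscript are Euclidean.

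\begin{Theorem}\label{thMain}
For each $\eps>0$ there are a constant $C$ and a polynomial time algorithm that turns a quantified Boolean formula $\varphi$ into a description of a set $A\subset\RRR^d$, with $|\varphi|\le d\le\mathrm{poly}(|\varphi|)$. Linear optimization over $A$ takes polynomial time, and for all $T\ge d^C$,
\begin{align*}
\varphi\text{ true}&\quad\Longrightarrow\quad R_T\obl(A)\ \ge\ d^{\frac34-\eps}\sqrt{T/\log T},\\
\varphi\text{ false}&\quad\Longrightarrow\quad R_T(A)\ \le\ d^{\frac12+\eps}\sqrt T\,\log^{\frac32}T.
\end{align*}
\end{Theorem}

In the following corollary, the input consists of an action set, an efficient routine for linear optimization over it, and the horizon in unary. To approximate $R$ within a factor $\alpha$ means to output a number in $[R,\alpha R]$.

\begin{Cor}\label{corHard}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Approximating $R_T(A)$, or $R_T\obl(A)$, within $d^{\frac14-\eps}$ is PSPACE-hard.
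\item[(b)] If a randomized polynomial time master has regret at most $d^{\frac14-\eps}R_T(A)$ on every input, even if only against oblivious adversaries, then $\mathrm{PSPACE}=\mathrm{MA}$. If it does so with an oracle from PH, then $\mathrm{PSPACE}=\mathrm{PH}$.
\end{enumerate}
\end{Cor}

\begin{Proof}
Apply Theorem \ref{thMain} with $\eps/3$ and $T=\lceil d^C\rceil$. For large $d$, the ratio of the two bounds exceeds $4d^{\frac14-\eps}$. This gives (a).

For (b), Merlin sends a sequence of rational reward functions. Arthur uses linear optimization to check that they are bounded and to find the best action. He then estimates the master's regret by simulation. If $\varphi$ is false, the regret is small for every sequence. If $\varphi$ is true, the random sequence of Section \ref{secTrue} makes it large. That sequence contains Gaussian noise, and the master reads only polynomially many digits of each reward. So rounding the sequence to a larger polynomial number of digits changes the master's view negligibly in total variation, and Merlin can send one of the rounded sequences. With an oracle from PH, the same protocol puts PSPACE into PH.
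\end{Proof}

The idea behind Theorem \ref{thMain} is as follows. An action is essentially a transcript of an interactive proof, with $N$ coin blocks of dimension $k$, separated by messages. While a message is uncertain, the master can explore all later coin blocks at no cost. So the adversary must commit to all earlier messages before a coin block becomes hard to learn. Once it has done so, the block is worth regret $k\sqrt\tau$ in $\tau$ steps. An honest prover can leave all coins random, and earns $Nk\sqrt{T/N}$. A cheating prover has to fix almost all of them. We will have $N=k\approx\sqrt d$.

In all lower bounds, $\xi_1,\xi_2,\ldots$ denote independent centered Gaussians of variance $\sigma^2=1/(32\log T)$, which are added to the rewards. With probability at least $1-2T^{-3}$, all $|\xi_t|\le\frac12$. If the rest of each reward is bounded by $\frac12$, the adversary may therefore switch to zero rewards at the first violation. This changes the regret by less than $1$, and we will ignore it.

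\section{Formulas $\Rightarrow$ action sets}\label{secSets}

Fix an integer $D\ge\max\{2,1/\eps\}$. Until the end of Section \ref{secFalse}, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $D$.

We use the arithmetization from the proof of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{AShamir,Shen}. For any $q$ above some polynomial in $|\varphi|$, it provides polynomials $f_0,\ldots,f_q$ over $\FFF_2$, in $q$ variables and of total degree at most $q$, with the following properties. The polynomial $f_0$ is constant and equals the truth value of $\varphi$. Over any field $\FFF_{2^b}$, we can evaluate $f_q$ in polynomial time, and
\begin{equation}\label{eqRec}
f_i(z)=G_i\big(z,f_{i+1}(z'),f_{i+1}(z'')\big)\qquad(i<q),
\end{equation}
where $G_i$ and the points $z',z''$ are computable in polynomial time from $i$ and $z$. (Each step is a quantifier or a linearization, and dummy steps and variables serve as padding.) The fields can be constructed in polynomial time \cite{Shoup}. We take $q=\mathrm{poly}(|\varphi|)$ to be a sufficiently large square and set
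\[
n=q^D,\qquad N=k=n^D.
\]

A \emph{dialogue} over $\FFF=\FFF_{2^b}$, where $b\ge k$, is a sequence $c_1\mu_1c_2\ldots\mu_{n-1}c_n$ of \emph{challenges} $c_j\in\FFF$ and \emph{replies} $\mu_j$. It maintains lists $\mathcal L_0,\ldots,\mathcal L_{q-1}$ of claims. An entry $(z,\alpha)$ of $\mathcal L_i$ claims that $f_i(z)=\alpha$. Initially $\mathcal L_0=\{(0,1)\}$ and the other lists are empty. The challenge $c_1$ is ignored. Each list will have at most $n$ entries.

Before each reply, let $\Gamma_i:\FFF\to\FFF^q$ be the interpolating curve of degree less than $2n$ that passes, at fixed parameter values, through the points $z',z''$ of all claims in $\mathcal L_i$. For an empty list let $\Gamma_i=0$. The reply consists of univariate polynomials $P_0,\ldots,P_{q-1}$ of degree less than $2nq$. It is \emph{legal} if $P_{q-1}=f_q\circ\Gamma_{q-1}$, and if for every claim $(z,\alpha)\in\mathcal L_i$ the right-hand side of (\ref{eqRec}) equals $\alpha$ when $P_i$ is used in place of $f_{i+1}\circ\Gamma_i$. The next challenge $c$ then adds the claim $(\Gamma_i(c),P_i(c))$ to $\mathcal L_{i+1}$, for each $i\le q-2$. In contrast to the usual protocol, \emph{no claim is ever deleted}.

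\begin{Lemma}\label{lemDialogue}
If $\varphi$ is true, the honest replies $P_i=f_{i+1}\circ\Gamma_i$ are legal whatever the challenges. If $\varphi$ is false, then after each legal reply there is a set of fewer than $2nq$ \emph{lucky} challenges, determined by the dialogue so far, such that any initial part of a dialogue with legal replies has at most $q$ unlucky challenges. Here $c_1$ counts as unlucky.
\end{Lemma}

\begin{Proof}
In the first case all claims stay true. In the second case the initial claim is false. Let $i$ be the largest index such that $\mathcal L_i$ contains a false claim. This index never decreases. By (\ref{eqRec}), a legal reply has $P_i\ne f_{i+1}\circ\Gamma_i$, so in particular $i\le q-2$. Call the roots of the difference lucky. Any other challenge puts a false claim into $\mathcal L_{i+1}$, and this can happen at most $q-1$ times.
\end{Proof}

A reply is $2nq^2$ times as long as a challenge. A single dialogue of length $N$ would therefore use too many dimensions, and we run short dialogues on $D$ scales at once. We also need a good binary code \cite{Spielman}. For some rational constant $\beta\in(0,\frac14)$, any string can be encoded in polynomial time by a codeword of linear length $m$, such that distinct codewords differ in at least $2\beta m$ places and fewer than $\beta m$ errors can be corrected in polynomial time. By padding, $m$ is a square.

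A \emph{transcript} is a sequence of \emph{blocks}
\[
r_1\,p_1\,r_2\,p_2\ \ldots\ p_{N-1}\,r_N .
\]
The \emph{coins} $r_j$ have $k$ bits each and \emph{level} $0$. The \emph{message} $p_j$ has level $h(j)\in\{1,\ldots,D\}$, the least $h$ such that $n^h$ does not divide $j$. We say that both $r_j$ and $p_j$ have \emph{index} $j$. Deleting all messages of level greater than $h$ cuts the transcript into \emph{$h$-segments}. For $h\ge1$, an $h$-segment consists of $n$ subsegments, which are $(h-1)$-segments, separated by messages of level $h$.

Each such $h$-segment carries its own dialogue, with $b=n^{h-1}k$. Each challenge is the concatenation of the coins in one subsegment. A message of level $h$ is legal if it is the codeword for the pair
\begin{center}
(a legal reply in this dialogue,\ \ a verbatim copy of the preceding subsegment).
\end{center}
So it has length $O(q^2n^hk+d_{h-1})$, where $d_h$ is the length of an $h$-segment. By induction, $d_h=O(q^2n^{h+1}k)$. The dimension $d=d_D$ satisfies
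\begin{equation}\label{eqDim}
k^2\le d=O(n^2k^2).
\end{equation}
We write a block of $m$ bits as a unit vector with entries $\pm1/\sqrt m$. Its $\ell_1$-norm is $\sqrt m$, while the midpoint of two distinct codewords has $\ell_1$-norm at most $(1-2\beta)\sqrt m$. From now on, $m$ is the length of the block under discussion.

An action follows a legal transcript up to some \emph{exit} $e\in\{1,\ldots,N\}$. The \emph{height} of a block after $r_e$ is the highest level of a message strictly between $r_e$ and that block, or $0$ if there is none. With respect to $e$, we call the block a \emph{gate}, \emph{plain}, or \emph{covered} if its level is greater than, equal to, or less than its height. Thus $p_e$ is a gate, and all coins after $r_e$ are covered. At most $n$ messages of each level are gates or plain. Let $U_{e,H}$ be the set of coordinates of the covered blocks of height $H$.

A \emph{spike} of radius $s$ is $\pm s$ times a coordinate vector. Put $\Lambda=d^3$. The action set $A$ is specified in Figure \ref{figA}. Every action has $\ell_1$-norm at most $M=\Lambda^{D+1}$.

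\begin{figure}[t!]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Choose an exit $e\in\{1,\ldots,N\}$ and a type $\iota\in\{0,1\}$. Then choose freely:\\[0.5ex]
\hspace*{1em}a \emph{prefix} $r_1p_1\ldots r_{e-1}p_{e-1}$ all of whose messages are legal;\\
\hspace*{1em}in block $r_e$, any point of the unit ball if $\iota=0$, and the origin if $\iota=1$;\\
\hspace*{1em}a \emph{tail}, which consists of\\
\hspace*{3em}one spike of radius $(1-\beta)\sqrt m$ in each gate,\\
\hspace*{3em}one spike of radius $\sqrt m$ in each plain block,\\
\hspace*{3em}one spike of radius $\big(2(N-e)+1+\iota\big)\Lambda^H$ in each nonempty $U_{e,H}$.
\end{minipage}}
\caption{The actions of $A$. Exit, type and tail together form the \emph{label} of an action.}\label{figA}
\end{center}
\end{figure}

Let $K_{e,\iota}\subset K$ be the convex hull of the actions with exit $e$ and type $\iota$. It is the product of the hull of the prefixes, the unit ball or the origin, and $\ell_1$-balls with the radii given in the figure. These sets are almost nested.

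\begin{Lemma}\label{lemNest}
A convex combination of actions with exits greater than $e$ satisfies all constraints of $K_{e,0}$, except possibly those at the gates. In each $U_{e,H}$ it does so with slack at least $\Lambda/2$.
\end{Lemma}

\begin{Proof}
It suffices to consider one action, with exit $e'>e$. The constraints up to block $r_e$ are clear. Heights with respect to $e'$ are at most those with respect to $e$. So a block which is plain for $e$ is not covered for $e'$, and has $\ell_1$-norm at most $\sqrt m$. Also, $U_{e,H}$ meets $U_{e',H'}$ only if $H'\le H$. The spike with $H'=H$ has radius at most $2(N-e)\Lambda^H$. The spikes with $H'<H$ and all other entries add at most $4N\Lambda^{H-1}+d\le\Lambda^H/2$ to the $\ell_1$-norm.
\end{Proof}

\subsection{The offline problem is easy}

\begin{Prop}\label{propLP}
For rational $\theta$, a maximizer of $\ip\theta a$ over $A$ can be found in polynomial time. (Its ball block is returned as a vector to be normalized.)
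\end{Prop}

\begin{Proof}
Let $a$ be a maximizer with the smallest exit $e$. Call a message $p_j$ of its prefix \emph{visible} if no message between it and $r_e$ has a higher level. The message $p_{e-1}$ is visible. So is the message just before the subsegment that it copies, and so on. Hence the visible messages determine the prefix.

Let $p_j$ be visible, and let $\theta'$ be the corresponding block of $\theta$. The other gates for $j$ have higher levels than $p_j$. So they lie after $r_e$ and are gates for $e$. By Lemma \ref{lemNest}, replacing $p_j$ in $a$ by any spike of radius $(1-\beta)\sqrt m$ gives a point of $K_{j,0}$. As $e$ is minimal, this point is strictly worse than $a$, that is,
\[
\ip{\theta'}{p_j}>(1-\beta)\sqrt m\,\|\theta'\|_\infty .
\]
Therefore $\theta'$ and $p_j$ have the same sign in more than $(1-\beta)m$ places, and decoding the signs of $\theta'$ yields $p_j$.

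Now try each exit and type. Decode the visible messages, test whether the resulting prefix is legal, and optimize the ball block and each spike separately. The best of these at most $2N$ candidates is a maximizer.
\end{Proof}

\section{An oblivious adversary for true formulas}\label{secTrue}

\begin{Prop}\label{propTrue}
If $\varphi$ is true and $T\ge d^C$, for a suitable $C=C(D)$, then $R_T\obl(A)=\Omega\big(k^{\frac32}\sqrt{T/\log T}\big)$.
\end{Prop}

\begin{Proof}
Draw all coins uniformly at random and use the honest replies. The resulting transcript $u=r_1p_1\ldots r_N$ is an action with exit $N$, and we bound the regret with respect to it. There are $N$ phases of $\tau=\lfloor T/N\rfloor$ steps each, followed by zero rewards. Write $a[\cdot]$ for a block of $a$. In phase $j$, let
\[
g_t(a)=\sum_{l<j}\lambda_{h(l)}\ip{p_l}{a[p_l]}+\delta\ip{r_j}{a[r_j]}+\xi_t,
\qquad \lambda_h=\Big(\frac{\beta}{4M}\Big)^{D+1-h},\quad \delta=\frac{\sigma k}{\sqrt{8\tau}} .
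\]
We choose $C$ so that $\delta\le\beta\lambda_1/(4M^2)$. The first sum, which we call the \emph{drift}, and the second term are then both bounded by $\frac14$.

Call an action \emph{faithful} if its prefix begins with $r_1\ldots p_{j-1}$, and \emph{stray} otherwise. A faithful action has the same drift as $u$, and $\|a[r_j]\|\le1$. We claim that a stray action loses at least $\beta\lambda_1/2$ in drift. If its exit is $e\ge j$, one of its first $j-1$ messages is wrong, since each message copies the preceding coin. This loses at least $4\beta\lambda_1$, and no other message gains anything. If $e<j$, let $H=\max\{h(l):e\le l<j\}$. The first of these messages with level $H$ is a gate and loses at least $\beta\lambda_H$. Only covered messages can gain. Those before $r_j$ have levels below $H$, so together they gain at most $\lambda_{H-1}M=\beta\lambda_H/4$. This proves the claim.

Let $S$ be the expected number of stray actions in phase $j$, and let $\hat r_t$ be the conditional mean of $r_j$ given the master's history. Then $\|\hat r_t\|\le1$ and $\E\ip{r_j}{a_t[r_j]}=\E\ip{\hat r_t}{a_t[r_j]}$. Since $\delta M\le\beta\lambda_1/4$, the regret in this phase is at least
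\begin{equation}\label{eqPhase}
\tfrac14\beta\lambda_1S+\delta\sum_t\big(1-\E\|\hat r_t\|\big),
\end{equation}
where $t$ runs over the phase. If $S\ge\tau/M^2$, this is at least $\delta\tau$.

Otherwise we use the standard argument for the hypercube. Consider the sign of the $i$th coordinate of $r_j$. Given all other signs of $r_1,\ldots,r_j$, its mutual information with the history up to the end of the phase is at most $\sum_t\delta^2\,\E\,a_t[r_j]_i^2/(2k\sigma^2)$. Indeed, this is the expected relative entropy with respect to the game in which that coordinate of $r_j$ is set to zero. By Pinsker's and Jensen's inequalities, twice this information bounds the second moment of the conditional mean of the sign. Averaging over $i$, we get for each step of the phase
\[
\E\|\hat r_t\|^2\le\frac{\delta^2}{k^2\sigma^2}\sum_s\E\|a_s[r_j]\|^2\le\frac{\tau+M^2S}{8\tau}\le\frac14 .
\]
So (\ref{eqPhase}) is at least $\delta\tau/2$ in both cases. The total regret is at least $N\delta\tau/2=\Omega(\sigma k\sqrt{NT})$.
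\end{Proof}

\section{Free exploration for false formulas}\label{secFalse}

We now assume that $\varphi$ is false. We will pass to a Bayesian game and charge the regret to information, following \cite{RV,BDKP}. The entropy of the reference action may be of order $d$, and one unit of it may cost order $k$. This alone would give regret $\sqrt{kdT}$, which is too large. We show that the high price is only paid for the entropy of coins \emph{given the preceding blocks}, and that there is very little of it.

In each block, $K_{1,0}$ contains the centered ball of radius $1-\beta$. So each block of the gradient of a reward function has norm at most $2$. Let $A'\subset A$ be obtained by restricting the ball block to a $\frac1T$-net with at most $(3T)^k$ points. Taking reference actions only from $A'$ changes the regret by at most $2$.

Let $X$ be any random element of $A'$, and let $Z$ be its label. Write $X_i$ for block $i$ of $X$, and let $V_i$ consist of $Z$ and all blocks of $X$ before $i$. Entropy and mutual information are denoted by $\Ent$ and $\Inf$. For $T\ge d$, counting gives
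\begin{equation}\label{eqEnt}
\Ent(Z)=O(n\log d),\qquad \Ent(X)=O(d\log T).
\end{equation}

\begin{Lemma}\label{lemHint}
We have $\sum_{\text{coin blocks }i}\Ent(X_i\mid V_i)=O(nk\log T)$.
\end{Lemma}

\begin{Proof}
Let $e$ be the exit of $X$. We recursively define a \emph{hint} for each segment that begins no later than $r_e$. For a $0$-segment it is the block itself. For an $h$-segment, go through the subsegments that end before $r_e$. If the challenge of a subsegment is lucky, record its rank among the lucky challenges. Otherwise record a special symbol and the hint of that subsegment. Finally, record the hint of the subsegment containing $r_e$, if there is one.

Let $b_h$ be the logarithm of the number of possible hints for an $h$-segment, given $e$. By Lemma \ref{lemDialogue},
\[
b_h\le n\log(2nq+1)+(q+1)b_{h-1},\qquad b_0=O(k\log T).
\]
So the hint $Y$ of the whole transcript has $\Ent(Y\mid Z)=O(q^Dk\log T)=O(nk\log T)$. The lucky challenges for a subsegment are determined by the blocks before it. Therefore each coin block $X_i$ is a function of $Y$ and $V_i$. Thus $\Ent(X_i\mid V_i)=\Inf(X_i;Y\mid V_i)$, and by the chain rule these terms sum to at most $\Ent(Y\mid Z)$.
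\end{Proof}

A \emph{design} is a distribution on $K$ with mean $\E X$. All designs earn the same expected reward. We say that a design has \emph{strength} $s$ on a block if its covariance matrix dominates $s$ times the projection onto that block. Let
\[
s_i=\E\big\|X_i-\E[X_i\mid Z]\big\|^2\ \le 1 .
\]
The next lemma turns uncertainty into exploration.

\begin{Lemma}\label{lemFree}
Let $i$ be a block with index $j$. There are designs of strength
\begin{enumerate}
\item[(a)] $\Omega(s_i)$ on $i$, if $i$ is a message;
\item[(b)] $\Omega(s_i/k)$ on $i$, if $i$ is a coin;
\item[(c)] $\Omega(s_i\Lambda^2/d)$ on any given block that is covered for $j$.
\end{enumerate}
They are supported on a finite subset of $K$ that does not depend on the law of $X$.
\end{Lemma}

\begin{Proof}
Let $X'$ be a copy of $X$ with the same label, conditionally independent given $Z$. The midpoint $z=(X+X')/2$ has mean $\E X$, and $\E\|X_i-X_i'\|^2=2s_i$. If $X_i=X_i'$, we just play $z$. Otherwise the common exit $e$ is at least $j$, and we claim that $z\in K_{j,0}$.

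If $e=j$, then $i$ is the ball block, both actions have type $0$, and the claim is clear. If $e>j$, the two actions differ in message $p_j$, because it copies $r_j$. Every later gate for $j$ copies a subsegment containing $p_j$. So a gate for $j$ either lies in the prefix and holds distinct codewords in $X$ and $X'$, or it lies in the tail and is a gate for $e$. In both cases its $\ell_1$-norm in $z$ is at most $(1-\beta)\sqrt m$. The claim follows from Lemma \ref{lemNest}.

A uniformly random spike of radius $s$ in a block has mean zero, and its covariance on that block is $s^2/m$ times the identity. If $i$ is a message, then $X_i\ne X_i'$ has probability at least $s_i/2$. On this event $z$ has slack $\beta\sqrt m$ in block $i$, and slack $\Lambda/2$ in the covered blocks. Adding a random spike of the respective radius gives (a) and (c).

If $i$ is a coin, put $\omega=\|X_i-X_i'\|^2/8$. Then $\E\omega=s_i/4$, and $\|z_i\|\le1-\omega$ by the parallelogram law. With probability $1-\omega$, replace $z_i$ by $z_i/(1-\omega)$. With probability $\omega$, replace it by $0$ and add a random spike. For (b) we take radius $1$ in block $i$, which stays in $K_{j,0}$. For (c) we take radius $\Lambda$ in the covered block, which lands in $K_{j,1}$.
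\end{Proof}

\begin{Prop}\label{propFalse}
If $\varphi$ is false and $T\ge d$, then $R_T(A)=O\big(n\sqrt{dT}\log^{\frac32}T\big)$.
\end{Prop}

\begin{Proof}
The master plays points $z_t$ from $A'$ and from the finite set of Lemma \ref{lemFree}. It replaces the observed reward by a random sign $o_t$ with that mean, and remembers only the pairs $(z_t,o_t)$. Thus it has finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret when a pair, consisting of an adaptive adversary and a reference action $X\in A'$, is drawn from a known finitely supported prior.

Fix a time step and condition on the pairs seen so far. Until (\ref{eqStep}), all quantities refer to this conditional law, and we drop the index $t$. The point $z$ will be drawn from a design, independently of $(X,g)$. So the expected regret of the step is $\E\ip{\nabla g}{X-\E X}$. Put
\[
I_Z=\Inf(Z;z,o),\qquad I_X=\Inf(X;z,o),\qquad J=\sum_{\text{coin blocks }i}\Inf(X_i;z,o\mid V_i).
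\]

Let $W$ be a function of $X$, and $V$ a function of $W$. Consider the random affine function $\Delta=\E[g\mid W]-\E[g\mid V]$. By Pinsker's inequality,
\begin{equation}\label{eqPinsker}
2\,\Inf(W;z,o\mid V)\ \ge\ \E\Delta(z)^2\ \ge\ \E\big[\nabla\Delta^\top\operatorname{Cov}(z)\,\nabla\Delta\big].
\end{equation}
Let $\zeta=\E[X_i\mid W]-\E[X_i\mid V]$. Since $\zeta$ is a function of $W$ with $\E[\zeta\mid V]=0$, a design of strength $s$ on block $i$ gives
\begin{equation}\label{eqTerm}
\E\ip{\nabla_ig}\zeta=\E\ip{\nabla_i\Delta}\zeta\le\sqrt{2\,\E\|\zeta\|^2\ \Inf(W;z,o\mid V)/s}.
\end{equation}
The information on the right is always at most $I_X$.

We split the regret into the \emph{label term} $\E\ip{\nabla g}{\E[X\mid Z]-\E X}$ and at most $3N$ terms of the form (\ref{eqTerm}). A message block $i$ has a \emph{main term}, with $(V,W)=(Z,X)$. A coin block $i$ has a \emph{predicted term}, with $(V,W)=(Z,V_i)$, and a main term, with $V=V_i$ and $W=(V_i,X_i)$. Each main term has $\E\|\zeta\|^2\le s_i$.

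Blocks with $s_i\le(dT)^{-2}$ are \emph{negligible}. Their main terms sum to $O(1/T)$. Any other block $i$ is \emph{helped} if it is covered for the index of some earlier block $i'$ with $s_{i'}\ge s_i/2$, and \emph{leading} if not.

There are few leading blocks. If two blocks of level $h$ lie in different $h$-segments, then a message of higher level separates them, so the later one is covered for the index of the earlier one. Pick one leading block of level $h$ from each $h$-segment that has one. Along this sequence, $s_i$ more than doubles each time, so its length is $O(\log T)$. Hence there are $O(\log T)$ leading coins and $O(n\log T)$ leading messages.

The remaining terms are of four kinds. For each term we name a design, and the bound which it yields.
\begin{enumerate}
\item \emph{The label term.} Use the law of $X$. Its covariance dominates that of $\E[X\mid Z]$. By (\ref{eqPinsker}) with $V$ constant and $W=Z$, and the Cauchy--Schwarz inequality in the metric of this covariance, the term is at most $\sqrt{2dI_Z}$.
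\item \emph{Predicted terms, and main terms of helped blocks.} For a helped block, Lemma \ref{lemFree}(c) and (\ref{eqTerm}) give $O(\sqrt{dI_X}/\Lambda)$. For the predicted term of a coin block $i$, take $X'$ as in Lemma \ref{lemFree}. The two predictions of block $i$ are at distance at most $2$, and they coincide unless $X$ and $X'$ differ in an earlier message $i'$. For each $i'$, this has probability at most $s_{i'}/(4\beta)$. So $\E\|\zeta\|^2=O(N\max_{i'}s_{i'})$. A coin is covered for the index of every earlier message, so Lemma \ref{lemFree}(c) gives the bound $O(\sqrt{NdI_X}/\Lambda)$.
\item \emph{Main terms of leading messages.} Lemma \ref{lemFree}(a) gives $O(\sqrt{I_X})$.
\item \emph{Main terms of leading coins.} Lemma \ref{lemFree}(b) gives $O(\sqrt{kJ})$.
\end{enumerate}
The terms themselves do not depend on the design. The master picks the largest term of each kind, and mixes the corresponding designs with equal weights. This preserves the mean and loses at most a factor $4$ in each covariance. Since $3N\sqrt{Nd}/\Lambda=O(1)$, the expected regret of the step is
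\begin{equation}\label{eqStep}
O\Big(\sqrt{dI_Z}+n\log T\,\sqrt{I_X}+\log T\,\sqrt{kJ}+\tfrac1T\Big).
\end{equation}

By the chain rule, the expected sums of $I_Z$, $I_X$ and $J$ over all steps are at most $\Ent(Z)$, $\Ent(X)$ and $\sum_{\text{coin blocks }i}\Ent(X_i\mid V_i)$, taken under the prior. Summing (\ref{eqStep}) by Cauchy--Schwarz, and using (\ref{eqEnt}) and Lemma \ref{lemHint}, we obtain regret
\[
O\Big(\sqrt T\,\big[\sqrt{dn\log d}+n\sqrt d\,\log^{\frac32}T+k\sqrt n\,\log^{\frac32}T\big]\Big).
\]
The assertion follows from $k\le\sqrt d$.
\end{Proof}

\begin{Proof}[\textbf{ of Theorem \ref{thMain}}.]
By (\ref{eqDim}), we have $n=k^{\frac1D}\le d^{\frac1{2D}}$ and $k^{\frac32}=\Omega\big(d^{\frac34-\frac3{4D}}\big)$. Now combine Propositions \ref{propLP}, \ref{propTrue} and \ref{propFalse}. Since $D\ge1/\eps$, the constants are absorbed once $q$ is large enough.
\end{Proof}

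\section{Arbitrary action sets}\label{secAll}

We now show that a simple formula does reach the factor $d^{\frac14}$. Let $A$ be any action set. For $\theta\in\RRR^d$, let $\nu_\theta$ be the distribution on $K$ with density proportional to $e^{\ip\theta z}$. Denote its mean by $x_\theta$ and its covariance by $C_\theta$. Let $\|v\|_K$ be the maximum of $\ip{\nabla g}v$ over all reward functions. For a distribution $\pi$ on $K$ with mean $\bar\pi$, let $S_\pi=\E_\pi(z-x_\theta)(z-x_\theta)^\top$. Define
\begin{equation}\label{eqRho}
\rho(\theta)=\min_\pi\Big\{\sqrt T\,\|\bar\pi-x_\theta\|_K+\tr\big[C_\theta(C_\theta+S_\pi)^{-1}\big]\Big\},
\qquad\rho=\max\big\{1,\sup_\theta\rho(\theta)\big\}.
\end{equation}
The first term is the cost of exploring with $\pi$, and the second is the variance that results. Taking for $\pi$ the point mass at $x_\theta$ shows $\rho\le d$.

\begin{Theorem}\label{thAll}
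There are absolute constants $c_0,C_0>0$ such that for every $A$ and all $T\ge C_0d^{10}$,
\[
c_0\max\{\sqrt d,\rho\}\,\frac{\sqrt T}{\log^2T}\ \le\ R_T(A)\ \le\ C_0\sqrt{d\rho T\log T}.
\]
The ratio of the two bounds is $O\big(d^{\frac14}\log^{\frac52}T\big)$.
\end{Theorem}

We use three facts about a log-concave random vector $w\in\RRR^\kappa$ that is isotropic, i.e.\ has mean $0$ and identity covariance.
\begin{enumerate}
\item[(i)] Its one-dimensional marginals have uniformly exponential tails \cite{LV}. Hence $\E\|w\|^4=O(\kappa^2)$, and $\log\E e^{\ip vw}=O(\|v\|^2)$ for $\|v\|$ below an absolute constant.
\item[(ii)] If it is uniform on a convex body, then $\|w\|\le\kappa+1$ \cite{KLS}.
\item[(iii)] Its density is at most $e^{O(\kappa)}$. This is the slicing theorem of Klartag and Lehec \cite{KL}.
\end{enumerate}

\begin{Proof}
\emph{Upper bound.} We run continuous exponential weights, as in \cite{BE}, with a different exploration. Put $\gamma=T^{-\frac12}$, $\eta=\sqrt{d\log T/(\rho T)}$, and $\theta_t=\eta\sum_{s<t}\hat\ell_s$. Let $\pi_t$ attain $\rho(\theta_t)$. Play $z_t$ from the mixture $\frac{1-\gamma}2(\pi_t+\nu_{\theta_t})+\gamma\nu_0$. If this mixture has mean $m_t$ and covariance $\Sigma_t$, then
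\[
\hat\ell_t=g_t(a_t)\,\Sigma_t^{-1}(z_t-m_t)
\]
is a conditionally unbiased estimate of $\nabla g_t$.

With $v=\bar\pi_t-x_{\theta_t}$, the covariance of $\frac12(\pi_t+\nu_{\theta_t})$ is $\frac12(S_{\pi_t}+C_{\theta_t})-\frac14vv^\top$, and $vv^\top\preceq S_{\pi_t}$. Hence $\Sigma_t\succeq\frac18(C_{\theta_t}+S_{\pi_t})$, and also $\Sigma_t\succeq\gamma\operatorname{Cov}(\nu_0)$. So $\hat\ell_t^\top C_{\theta_t}\hat\ell_t$ has conditional mean at most $8\rho$, and by (ii) it is always $O(d^2/\gamma)$. For our range of $T$, fact (i) therefore applies to the increments of $\Phi(\theta)=\log\int e^{\ip\theta z}d\nu_0(z)$. It gives
\[
\E\Phi(\theta_{T+1})\le\eta\,\E\sum_t\ip{\nabla g_t}{x_{\theta_t}}+O(\eta^2\rho T).
\]
For $u\in A$, put $u'=(1-\frac1T)u+\frac1Tx_0$. Jensen's inequality on the set $(1-\frac1T)u+\frac1TK$ shows $\Phi(\theta)\ge\ip\theta{u'}-d\log T$. Finally, $\|m_t-x_{\theta_t}\|_K\le(\rho+2)/\sqrt T$. The regret is thus $O(d\log T/\eta+\eta\rho T+\rho\sqrt T)$, as asserted. As in \cite{Poland}, we have only used conditional expectations, so the adversary may be adaptive.

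\emph{The lower bound $\sqrt d$.} By John's theorem, after an affine change of coordinates $K$ lies in the unit ball, and there is a random unit vector $u\in A$ with $\E u=0$ and $\E uu^\top=\mathrm{Id}/d$. Let $g_t(a)=\delta\ip ua+\xi_t$ with $\delta=\frac\sigma2\sqrt{d/T}$. On average over $u$, the game with pure noise has relative entropy at most $\delta^2T/(2\sigma^2d)=\frac18$ with respect to this game. So the average total variation distance is at most $\frac14$. Hence $\E\ip u{a_t}\le\frac12$, and the regret is at least $\delta T/2$.

\emph{The lower bound $\rho$.} Fix $\theta$ with $\varrho:=\rho(\theta)\ge1$, and choose coordinates in which $\nu_\theta$ is isotropic. Let $\pi$ attain the minimum in (\ref{eqRho}), and put $Q=(\mathrm{Id}+S_\pi)^{-1}$. By convexity, $\pi$ also minimizes the partially linearized objective $\pi'\mapsto\sqrt T\|\bar\pi'\|_K-\tr(Q^2S_{\pi'})$. Comparing with the point mass at $0$ gives $\sqrt T\|\bar\pi\|_K\le\tr(Q^2S_\pi)\le\tr Q$, so $\tr Q\ge\varrho/2$. Comparing with any $\pi'$ gives $\tr(Q^2S_{\pi'})\le\varrho+\sqrt T\|\bar\pi'\|_K$.

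Put $L=2(1+\log d)$. For some $\kappa$, the $\kappa$th largest eigenvalue $\lambda\le1$ of $Q$ satisfies $\kappa\lambda\ge\varrho/L$. Let $P$ project onto the top $\kappa$ eigenvectors. By the minimax theorem, some reward function has a gradient $\ell$ with
\begin{equation}\label{eqCert}
\lambda^2\|Pz\|^2\le\|Qz\|^2\le\varrho-\sqrt T\ip\ell z\qquad\text{for all }z\in K.
\end{equation}
Draw $u$ from $\nu_\theta$, and let $\hat u_t$ be its conditional mean given the actions and observations before time $t$. The adaptive adversary uses
\[
g_t(a)=\alpha\ip\ell a+\delta\ip{P(u-\hat u_t)}a+\xi_t,\qquad\delta=\sigma\lambda\sqrt{\kappa/(2\varrho T)},
\]
with $\alpha\le\frac18$ chosen below. The master's expected reward from the middle term is zero. With $F=-\E\sum_t\ip\ell{a_t}$, its regret with respect to $u$ is therefore
\begin{equation}\label{eqReg}
\alpha F+\delta\sum_t\E\|P(u-\hat u_t)\|^2 .
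\end{equation}
By (\ref{eqCert}), $F\ge-\varrho\sqrt T$. If $F\ge\varrho\sqrt T$, then (\ref{eqReg}) is at least $\alpha\varrho\sqrt T$.

Otherwise (\ref{eqCert}) gives $\E\sum_t\|Pa_t\|^2\le2\varrho T/\lambda^2$. The observations are equivalent to $\delta\ip w{a_t}+\xi_t$, where $w=Pu$. Let $p_w$ be the likelihood of the history, and let $\bar p$ be its average under a standard Gaussian prior on the range of $P$. Changing measure to $w'\sim\mathcal N(w,\mathrm{Id})$ and applying Jensen's inequality, we get
\[
\log\frac{p_w}{\bar p}\le\frac{\|w\|^2}2+\E_{w'}\log\frac{p_w}{p_{w'}}=\frac{\|w\|^2}2+\frac{\delta^2}{2\sigma^2}\sum_t\|Pa_t\|^2 .
\]
So the mutual information between $w$ and the history is at most $\kappa$. By (iii), the conditional differential entropy of $w$ is at least $-O(\kappa)$ at all times. Since Gaussians maximize entropy for a given variance, $\E\|P(u-\hat u_t)\|^2=\Omega(\kappa)$. The second term of (\ref{eqReg}) is thus at least $2\alpha\varrho\sqrt T$, for a suitable $\alpha=\Omega(\sigma L^{-\frac32})$. So again the regret is at least $\alpha\varrho\sqrt T$.

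It remains to make the rewards bounded. By (\ref{eqCert}), $\delta\|Pz\|\le\sqrt d\,T^{-\frac14}$ on $K$. So the middle term of $g_t$ is bounded by $Y=\sqrt d\,T^{-\frac14}\max_t\|u-\hat u_t\|$. Doob's inequality and (i) give $\E Y^4=O(d^4/T)$. Let the adversary switch to zero rewards as soon as $g_t$ would leave $[-1,1]$. This changes the regret by $O\big(1+T\,\E[Y;\,Y>\frac14]\big)=O(d^4)$, which is negligible for $T\ge C_0d^{10}$.
\end{Proof}

We remark that $\rho$ is a quantity of the kind discussed in the introduction. The theorem stays true if $\theta$ is restricted to the polynomially bounded range that the above master can reach. An optimal $\pi$ needs only $O(d^2)$ atoms. Given a linear optimization routine and the usual inner and outer balls for $K$, one can approximate $x_\theta$ and $C_\theta$ in randomized polynomial time \cite{LV}. After routine rounding, which we do not carry out, $\rho$ is therefore one maximum and one minimum over polynomially many bits, and can be approximated in PH. In this sense the exponent in Corollary \ref{corHard}(a) is the best possible for $R_T$.

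\section{Discussion}\label{secDC}

Our results can be summarized as follows.

\begin{quote}\itshape
A formula with one supremum and one minimum determines the minimax regret of every geometric bandit within about $d^{\frac14}$. Improving the exponent is PSPACE-hard, even if the offline problem is easy.
\end{quote}

\noindent
So an offline optimizer always yields $\sqrt T$ regret, but unless $\mathrm{PSPACE}=\mathrm{MA}$, it does not yield the best regret for the set at hand in polynomial time. The obstacle lies deeper than the difficulty of computing optimal designs, since Corollary \ref{corHard}(b) also applies to masters with an NP oracle. How much exploration is free depends on what the adversary has already revealed, and the order in which things are revealed can simulate alternating quantifiers.

Several questions remain. Our sets are artificial, and the exponent $C$ of the horizon grows as $\eps\to0$. For natural families such as paths or matchings, a simple formula may well exist. We also do not know whether the regret can be approximated within a constant in PSPACE, or how hard the stochastic problem is. Finally, our upper bounds compare with each fixed action in expectation. It would be interesting to have them for the action that is best in hindsight on the realized rewards.

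\end{document}
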